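# Which Oracles Admit Prudent Vacillatory Language Identification?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language learner is *prudent* if it can learn every language that it ever conjectures. Jain and Sharma proved that prudence does not restrict recursive **TxtFex**$_b$-learners, which may vacillate in the limit among $b$ correct grammars. We extend their theorem to learners that consult an oracle while conjecturing ordinary grammars, and we determine exactly how far it extends.

The theorem holds for the oracle $A$, for all $b$, if and only if $A'\equiv_T A\oplus g^{-1}(\mathrm{Inf})$ for some $A$-recursive function $g$, where $\mathrm{Inf}$ is the index set of the infinite r.e. sets. Thus it holds for all limiting recursive learners, and for almost every oracle in the sense of both measure and category. It fails for every $A\ge_T\emptyset''$, where prudence costs exactly one Turing jump.

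We also characterize the oracles for which the theorem holds for at least one $b$, and those for which a prudent behaviorally correct learner is always available. The three conditions are different. In particular, there is an oracle for which prudence restricts **TxtFex**$_b$ for every finite $b$ but does not restrict **TxtFex**$_*$.

## 1 Introduction

In Gold's model of language acquisition [Gol67], a learner reads a listing of a recursively enumerable (r.e.) language and responds with a sequence of grammars. The criterion **TxtEx** requires this sequence to settle on one correct grammar. The criterion **TxtFex**$_b$ allows it to alternate eventually among at most $b$ correct grammars, where $b=*$ means finitely many [OW82, Cas88]. The criterion **TxtBc** asks only that almost all of the grammars be correct [CL82, OW82].

These criteria place no condition on the guesses made along the way. Osherson, Stob and Weinstein [OSW82] called a learner *prudent* if each of its guesses describes a language that it can learn. Prudence was shown to cost no learning power by Fulk [Ful90] for **TxtEx**, by Kurtz and Royer [KR88] for **TxtBc**, and by Jain and Sharma [JS95] for **TxtFex**$_b$.

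Those theorems concern recursive learners. In the usual model of a stronger learner, the learner has an oracle and the grammars do not; see [JS93, KS96, ST99]. The proof in [JS95] does not carry over to this model. Its grammars simulate the given learner to find out whether they have become unsuitable, and an ordinary grammar cannot simulate a learner that has an oracle. We know of no earlier treatment of prudence in this model.

For oracles $A\le_T B$, we determine when vacillatory learners with oracle $A$ can be replaced by prudent learners with oracle $B$. The answer depends on how economically $B$ can certify that a number lies outside the jump $A'$, when the certificates are $\Pi_2$ sentences that mention no oracle.

- Every vacillation bound can be preserved exactly when $B$ can do this with finitely many attempts, of which just one succeeds.
- Finite vacillation can be preserved exactly when $B$ can do it with finitely many attempts.
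- Prudent behaviorally correct learning is possible exactly when $B$ can do it at all.

The theorem of Jain and Sharma is the case $A=B=\emptyset$. Our positive construction uses Fulk's idea of ranking languages by their least stabilizing sequences. From [JS95] it takes a finite parameter that witnesses leastness, and the selection of grammars by agreement with the data. The additional device is a certificate that controls how long each grammar continues to enumerate.

Section 2 fixes terminology. Section 3 proves the characterization and its consequences. Section 4 shows that the three conditions are distinct.

## 2 Preliminaries

### 2.1 Notation

For background in recursion theory, see [Soa87]. We write $N$ for the natural numbers and $N^+$ for the positive ones. The letter $b$ ranges over $N^+\cup\{*\}$, and "at most $*$" means "finitely many." Finite objects are identified with their codes, and $\langle\cdots\rangle$ denotes a recursive bijective coding of tuples.

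The r.e. set with *grammar* $j$ is $W_j$, and $W_{j,t}$ is the finite part of it enumerated in $t$ steps. These sets are never relativized. We put $\mathrm{Inf}=\{e:W_e\text{ is infinite}\}$. This set is $\Pi_2$-complete.

An oracle is a set or a total function. The $e$-th Turing functional is $\Psi_e$. For a finite string $\gamma$, the notation $\Psi_e^\gamma(x)\downarrow$ means that the computation halts within $|\gamma|$ steps and queries only positions below $|\gamma|$. The jump of $X$ is $X'=\{n:\Psi_n^X(n)\downarrow\}$, and $X'_s$ is the part enumerated in $s$ steps. From a $\Sigma_1$ property of oracles one can compute an $n$ such that, for all $X$, we have $n\in X'$ exactly when $X$ has the property.

### 2.2 Learners and Texts

SEQ is the set of finite sequences over $N\cup\{\#\}$, and $\sigma,\tau$ range over SEQ. We write $\sigma\subseteq\tau$ when $\sigma$ is an initial segment of $\tau$. The *content* of a sequence is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ with content $L$. Its first $s$ terms form $T[s]$.

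**Definition 1.** A *learner* is a total function $\mathbf M:\mathrm{SEQ}\to N$. It is an *$A$-learner* if it is recursive in $A$. We put $\mathcal H(\mathbf M)=\{W_{\mathbf M(\sigma)}:\sigma\in\mathrm{SEQ}\}$.

### 2.3 Identification Criteria

**Definition 2** [Gol67, CL82, OW82, Cas88].

(a) $L\in\mathbf{TxtFex}_b(\mathbf M)$ if for every text $T$ for $L$ there is a set of at most $b$ grammars for $L$ that contains $\mathbf M(T[s])$ for almost all $s$. We write **TxtEx** for **TxtFex**$_1$.

(b) $L\in\mathbf{TxtBc}(\mathbf M)$ if for every text $T$ for $L$ we have $W_{\mathbf M(T[s])}=L$ for almost all $s$.

For each of these criteria $\mathbf I$, the collection $\mathbf I[A]$ consists of the classes contained in $\mathbf I(\mathbf M)$ for some $A$-learner $\mathbf M$.

Every learner satisfies

$$\mathbf{TxtEx}(\mathbf M)\subseteq\mathbf{TxtFex}_b(\mathbf M)\subseteq\mathbf{TxtFex}_*(\mathbf M)\subseteq\mathbf{TxtBc}(\mathbf M)\subseteq\mathcal H(\mathbf M).\tag{1}$$

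## 3 Prudence and Learning with Oracles

**Definition 3** (after [OSW82]). A learner $\mathbf M$ is *$\mathbf I$-prudent* if $\mathbf I(\mathbf M)=\mathcal H(\mathbf M)$. The collection $\mathbf{PrudI}[A]$ consists of the classes contained in $\mathbf I(\mathbf M)$ for some $\mathbf I$-prudent $A$-learner $\mathbf M$. Prudence *restricts* $\mathbf I[A]$ if $\mathbf{PrudI}[A]\ne\mathbf I[A]$.

By (1), a **TxtFex**$_b$-prudent learner is also **TxtFex**$_*$-prudent and **TxtBc**-prudent. The result that we extend is the following.

**Theorem 1** ([JS95]; [Ful90] for $b=1$). *For every $b$, $\mathbf{TxtFex}_b[\emptyset]=\mathbf{PrudTxtFex}_b[\emptyset]$.*

We need some familiar facts about stabilizing sequences. Their proofs are included because our learners need not be recursive.

**Definition 4** (after [BB75, Cas88, JS95]). Let $P$ be finite. The pair $(\sigma,P)$ *stabilizes* $\mathbf M$ on a set $X$ if $\mathrm{content}(\sigma)\subseteq X$ and $\mathbf M(\tau)\in P$ for every $\tau\supseteq\sigma$ with content in $X$.

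**Lemma 1** (after [Gol67, BB75, JS95]). *Let $\mathbf M$ be any learner.*

(a) *If $L\in\mathbf{TxtFex}_b(\mathbf M)$, then some pair $(\sigma,P)$ with $\mathrm{card}(P)\le b$ stabilizes $\mathbf M$ on $L$.*

(b) *If $(\sigma,P)$ stabilizes $\mathbf M$ on $L$, then $P$ contains a grammar for every $X\in\mathbf{TxtBc}(\mathbf M)$ with $\mathrm{content}(\sigma)\subseteq X\subseteq L$.*

(c) *$\mathbf{TxtBc}(\mathbf M)$ cannot contain an infinite language together with all its nonempty finite subsets.*

*Proof.* (a) Suppose there is no such pair. Then, for each finite $m\le b$, every sequence with content in $L$ can be continued within $L$ so that $\mathbf M$ gives $m+1$ different outputs during the continuation. Alternate such continuations with the terms of a text for $L$. For finite $b$, this yields a text on which every tail of the output contains $b+1$ different grammars. For $b=*$, it yields a text with infinitely many different outputs. Both contradict the hypothesis.

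(b) Run $\mathbf M$ on a text for $X$ that begins with $\sigma$.

(c) Otherwise, list the infinite language, and after each element insert #'s until $\mathbf M$ conjectures the finite set listed so far. On the resulting text $\mathbf M$ is wrong infinitely often. ∎

We now introduce the conditions that occur in the main theorem. Call a number $e$ *valid* if $e\in\mathrm{Inf}$. From an unrelativized $\Pi_2$ sentence one can compute a number, its *certificate*, which is valid exactly when the sentence is true.

**Definition 5.** Let $A\le_T B$. A *$B$-certification of $A$* is a uniformly $B$-r.e. sequence of sets $G_0,G_1,\dots$ such that

$$n\notin A'\iff G_n\text{ has a valid member}.$$

It is *finite* if every $G_n$ is finite. It is *unambiguous* if it is finite and every $G_n$ has at most one valid member.

**Lemma 2.** *Let $A\le_T B$.*

(a) *$A$ has a $B$-certification if and only if $A'\le_T B\oplus\emptyset''$. In that case it has one in which every $G_n$ has only finitely many invalid members.*

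(b) *$A$ has an unambiguous $B$-certification if and only if $A'\le_T B\oplus g^{-1}(\mathrm{Inf})\le_T B'$ for some total $B$-recursive function $g$.*

*Proof.* A $B$-certification makes the complement of $A'$ r.e. in $B\oplus\emptyset''$. Since $A'$ is r.e. in $B$, it follows that $A'\le_T B\oplus\emptyset''$.

For the second sentence of (a), stop the enumeration $e_0,e_1,\dots$ of $G_n$ if $n$ enters $A'$, and replace each $e_i$ by a grammar for $W_{e_0}\cup\dots\cup W_{e_i}$.

Suppose the certification is unambiguous. List the pairs $(n,e)$ with $e\in G_n$ $B$-recursively as $(n_k,g(k))$, $k\in N$, and put $C=g^{-1}(\mathrm{Inf})$. As before, $A'\le_T B\oplus C$. To decide whether $k\in C$ from $B'$, first ask whether $n_k\in A'$. If so, then $k\notin C$. If not, compute the finite set $G_{n_k}$ and use $\emptyset'$ to enumerate its invalid members until just one member remains. That member is the valid one. Hence $C\le_T B'$.

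For the two converses, suppose that $g$ is $B$-recursive, $C=g^{-1}(\mathrm{Inf})$, and $\Psi^{B\oplus C}$ is the characteristic function of $A'$. Put $v(k)=\mathrm{card}(W_{g(k)})\in N\cup\{\infty\}$.

Given a string $u$ over $N\cup\{\infty\}$, run $\Psi$ on $n$ for $|u|$ steps. Answer queries to $B$ correctly, answer "$k\in C$?" affirmatively exactly when $u(k)=\infty$, and abort if such a query has $k\ge|u|$. Say that $u$ *answers* $n$ if this run outputs $0$ and no proper initial segment of $u$ has that property. This relation is $B$-recursive. Exactly one initial segment of $v$ answers $n$ if $n\notin A'$, and none does otherwise.

Using $B$ to evaluate $g$, compute the certificate $e(u)$ of the $\Pi_2$ sentence

$$\bigwedge_{k<|u|}\mathrm{card}(W_{g(k)})=u(k).$$

It is valid exactly when $u$ is an initial segment of $v$.

For (a), let $g$ be the identity and take $G_n=\{e(u):u\text{ answers }n\}$.

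For (b), we have $v\le_T C\oplus\emptyset'\le_T B'$, so $v$ is the pointwise limit of a $B$-recursive sequence $v_s$. At stage $s$, if $n\notin A'_s$ and an initial segment $u$ of $v_s$ of length at most $s$ answers $n$, put $e(u)$ into $G_n$. If $n\in A'$, this enumeration stops and contains no valid number. If $n\notin A'$, then at almost every stage it selects the initial segment of $v$ that answers $n$, and no other selected string has a valid certificate. So the certification is unambiguous. ∎

Our main result is the following.

**Theorem 2.** *Let $A\le_T B$.*

(a) *The following are equivalent:*

1. *$\mathbf{TxtFex}_b[A]\subseteq\mathbf{PrudTxtFex}_b[B]$ for every $b\in N^+\cup\{*\}$;*
2. *$\mathbf{TxtEx}[A]\subseteq\mathbf{PrudTxtEx}[B]$;*
3. *$A$ has an unambiguous $B$-certification;*
4. *$A'\le_T B\oplus g^{-1}(\mathrm{Inf})\le_T B'$ for some total $B$-recursive $g$.*

*When they hold, the prudent learner in 1 can be chosen so that its whole range contains at most $b$ grammars for each infinite language.*

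(b) *The following are equivalent:*

1. *$\mathbf{TxtFex}_*[A]\subseteq\mathbf{PrudTxtFex}_*[B]$;*
2. *$\mathbf{TxtFex}_b[A]\subseteq\mathbf{PrudTxtFex}_b[B]$ for at least one $b\in N^+\cup\{*\}$;*
3. *$A$ has a finite $B$-certification.*

(c) *The following are equivalent:*

1. *$\mathbf{TxtFex}_*[A]\subseteq\mathbf{PrudTxtBc}[B]$;*
2. *$\mathbf{TxtEx}[A]\subseteq\mathbf{PrudTxtBc}[B]$;*
3. *$A$ has a $B$-certification;*
4. *$A'\le_T B\oplus\emptyset''$.*

*Proof.* In each part, $1\Rightarrow2$ is immediate. Lemma 2 gives $3\Leftrightarrow4$ in (a) and (c). We prove $3\Rightarrow1$ and then $2\Rightarrow3$, treating the three parts together.

**From a certification to a prudent learner.** Fix $b$, an $A$-learner $\mathbf M$, and a $B$-certification $(G_n)$ of $A$. We may assume that every $G_n$ has only finitely many invalid members. This is automatic in parts (a) and (b), and follows from Lemma 2(a) in part (c).

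List recursively all pairs $(\sigma_k,P_k)$ with $\mathrm{card}(P_k)\le b$, and put

$$U_k=\bigcup_{i\le k}\mathrm{content}(\sigma_i).$$

Say that $\tau$ *refutes* $k$ if $\tau\supseteq\sigma_k$ and $\mathbf M(\tau)\notin P_k$. Let $\mathrm{rank}(X)$ be the least $k$ such that $(\sigma_k,P_k)$ stabilizes $\mathbf M$ on $X$, or $\infty$ if there is none.

A *candidate of level $k$* is a triple $c=(k,j,S)$ with $j\in P_k$ and $\mathrm{content}(\sigma_k)\subseteq S\subseteq U_k$. Each level has finitely many candidates. We use two properties of a candidate $c$.

- It is *ready* if there is a $t$ such that $W_{j,t}\cap U_k=S$ and every $i<k$ with $\mathrm{content}(\sigma_i)\subseteq S$ is refuted by a sequence of length at most $t$ with content in $W_{j,t}$. Let $t_c$ be the least such $t$.
- It is *safe* if $W_j\cap U_k\subseteq S$ and no sequence with content in $W_j$ refutes $k$.

The oracle $A$ enumerates the ready candidates together with the numbers $t_c$. Safety is uniformly $\Pi_1$ in $A$, so we can compute $n_c$ such that $c$ is safe exactly when $n_c\notin A'$.

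**Claim 1.** *Let $c=(k,j,S)$ be a candidate.*

(a) *If $c$ is ready, $W_{j,t_c}\subseteq X$, and $X\cap U_k\subseteq S$, then $\mathrm{rank}(X)\ge k$.*

(b) *$c$ is ready and safe if and only if $\mathrm{rank}(W_j)=k$ and $S=W_j\cap U_k$.*

*Proof.* (a) If $i<k$ and $\mathrm{content}(\sigma_i)\subseteq X$, then $\mathrm{content}(\sigma_i)\subseteq X\cap U_k\subseteq S$. So $i$ is refuted by a sequence with content in $W_{j,t_c}\subseteq X$.

(b) If $c$ is ready and safe, then $S=W_j\cap U_k$ and $(\sigma_k,P_k)$ stabilizes $\mathbf M$ on $W_j$. By (a), the rank is exactly $k$. Conversely, the two equations imply safety. They also imply that the finitely many elements and refutations required for readiness exist within $W_j$, so a large enough $t$ witnesses readiness. ∎ (Claim 1)

An *entry* is a pair $a=(c,e)$ such that $c=(k,j,S)$ is ready and $e\in G_{n_c}$. Its level is $k$. The set of entries is $B$-r.e. Define $V_{a,s}=W_{j,t}$, where $t$ is the largest number satisfying

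$$t_c\le t\le t_c+\mathrm{card}(W_{e,s})\quad\text{and}\quad W_{j,t}\cap U_k\subseteq S.$$

Such a $t$ exists because $t_c$ qualifies. The sets $V_{a,s}$ increase with $s$. Put $V_a=\bigcup_sV_{a,s}$ and $\mathcal V=\{V_a:a\text{ is an entry}\}$.

Once $c$, $t_c$ and $e$ are given, no oracle is needed to enumerate $V_a$. Hence $B$ computes from an entry $a$ an ordinary grammar $h(a)$ for $V_a$.

**Claim 2.** *We have $\mathbf{TxtFex}_b(\mathbf M)\subseteq\mathcal V$. Moreover, every entry $a=((k,j,S),e)$ has the following properties.*

(a) *If $e$ is valid, then $V_a=W_j$, $\mathrm{rank}(V_a)=k$, and $S=V_a\cap U_k$.*

(b) *If $e$ is invalid, then $V_a$ is finite and $\mathrm{rank}(V_a)\ge k$.*

*Proof.* If $e$ is valid, then the candidate is safe and $\mathrm{card}(W_{e,s})\to\infty$. Thus $V_a=W_j$, and Claim 1(b) applies. If $e$ is invalid, then $V_a=V_{a,s}$ for large $s$, and Claim 1(a) applies.

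Now let $L\in\mathbf{TxtFex}_b(\mathbf M)$. By Lemma 1, $k=\mathrm{rank}(L)$ is finite and $W_j=L$ for some $j\in P_k$. The candidate $c=(k,j,L\cap U_k)$ is ready and safe. So $G_{n_c}$ has a valid member $e$, and $V_{(c,e)}=L$. ∎ (Claim 2)

If there are no entries, then $\mathbf{TxtFex}_b(\mathbf M)$ is empty and a constant learner meets all our requirements. Otherwise, list the entries $B$-recursively as $a_0,a_1,\dots$, allowing repetitions, and define a $B$-learner $\mathbf M'$ as follows.

> **Begin** $\mathbf M'(T[s])$
>
> 1. Let $D_s=\mathrm{content}(T[s])$.
> 2. Let $k_s$ be the least $k\le s$ such that $\mathrm{content}(\sigma_k)\subseteq D_s$ and no sequence of length at most $s$ with content in $D_s$ refutes $k$. If there is none, let $k_s=s$.
> 3. Call $i\le s$ *eligible* if the level of $a_i$ is at most $k_s$. Its *score* is the least element of the symmetric difference of $V_{a_i,s}$ and $D_s$, or $\infty$ if these sets are equal.
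> 4. Output $h(a_i)$ for the least eligible $i$ of maximal score. If no $i$ is eligible, output $h(a_0)$.
>
> **End**

Clearly $\mathcal H(\mathbf M')\subseteq\mathcal V$. On a text for $L$, a fixed $k$ eventually always passes the test in step 2 if $(\sigma_k,P_k)$ stabilizes $\mathbf M$ on $L$, and eventually always fails it otherwise. Therefore $k_s\to\mathrm{rank}(L)$. By Claim 2, every $i$ with $V_{a_i}=L$ is eligible at almost all stages.

**Claim 3.** *$\mathbf M'$ **TxtEx**-identifies every finite member of $\mathcal V$ and **TxtBc**-identifies every infinite member.*

*Proof.* Let $T$ be a text for $L\in\mathcal V$, and let $i$ be least with $V_{a_i}=L$.

If $L$ is finite, then eventually $i$ has score $\infty$, while $V_{a_{i'},s}\ne L$ for every $i'<i$. So $\mathbf M'$ converges to $h(a_i)$.

Suppose $L$ is infinite. By Claim 2 its rank is finite. Let $p_s$ be the entry chosen at stage $s$. For large $s$, the level of $p_s$ is at most $\mathrm{rank}(L)$. The score of $i$ tends to infinity, so the winning score does too. Thus $V_{p_s,s}$ converges pointwise to $L$, and in particular

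$$\mathrm{card}(V_{p_s,s})\to\infty.\tag{2}$$

Assume that $V_{p_s}\ne L$ for infinitely many $s$. At infinitely many of these stages, $p_s$ has one and the same candidate $c=(k,j,S)$. Along those stages, write $V_{p_s,s}=W_{j,t_s}$. By (2), $t_s\to\infty$, and hence $W_j=L$.

By Claim 2(a), the entries chosen at those stages must all have the form $(c,e)$ with $e$ invalid. There are only finitely many such entries, and each defines a finite set. This contradicts (2). ∎ (Claim 3)

It follows that

$$\mathbf{TxtFex}_b(\mathbf M)\subseteq\mathcal V=\mathbf{TxtBc}(\mathbf M')=\mathcal H(\mathbf M'),$$

which proves $3\Rightarrow1$ in (c).

Let $L\in\mathcal V$ be infinite, with rank $k$. By Claim 2, each entry defining $L$ consists of a candidate $c=(k,j,L\cap U_k)$ with $j\in P_k$ and a valid member of $G_{n_c}$. If the certification is finite, there are finitely many such entries. If it is unambiguous, there are at most $b$. The same bounds hold for the number of grammars for $L$ in the range of $\mathbf M'$. By Claim 3, $\mathbf M'$ is therefore **TxtFex**$_*$-prudent in the first case and **TxtFex**$_b$-prudent in the second. This proves $3\Rightarrow1$ in (b) and (a), and also the last assertion of (a).

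**From a prudent learner to a certification.** Let $L_n=\{\langle n,x\rangle:x\in N\}$, and define

$$\mathcal T_A=\{L_n:n\notin A'\}\cup\{F:F\text{ is a nonempty finite subset of some }L_n\text{ with }n\in A'\}.$$

This class is in $\mathbf{TxtEx}[A]$. On a sequence of length $s$ with nonempty content in $L_n$, output a fixed grammar for $L_n$ if $n\notin A'_s$, and a canonical grammar for the content otherwise.

In each part of the theorem, condition 2 provides a **TxtBc**-prudent $B$-learner $\mathbf M$ for $\mathcal T_A$. In part (b) it **TxtFex**$_*$-identifies $\mathcal T_A$, and in part (a) it **TxtEx**-identifies $\mathcal T_A$. By prudence and Lemma 1(c),

$$n\notin A'\iff L_n\in\mathcal H(\mathbf M).\tag{3}$$

Let $e(n,j)$ be the certificate of "$W_j=L_n$", and let $T_n$ be the text $\langle n,0\rangle,\langle n,1\rangle,\dots$. Put

$$G_n=\{e(n,\mathbf M(T_n[s])):s\in N,\ n\notin A'_s\}.$$

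If $n\in A'$, this set is finite, and by (3) it has no valid member. If $n\notin A'$, it has a valid member, and it is finite provided that $\mathbf M$ **TxtFex**$_*$-identifies $L_n$. This proves $2\Rightarrow3$ in (c) and (b).

For (a), put $g(\langle n,\tau\rangle)=e(n,\mathbf M(\tau))$ and $C=g^{-1}(\mathrm{Inf})$. By (3), the complement of $A'$ is r.e. in $C$, so $A'\le_T B\oplus C$.

To decide whether $\langle n,\tau\rangle\in C$ from $B'$, answer no if $n\in A'$. Otherwise, search for a pair $(\sigma,\{p\})$ that stabilizes $\mathbf M$ on $L_n$. Such a pair exists by Lemma 1(a), and $B'$ recognizes it because the property is $\Pi_1$ in $B$. By prudence and Lemma 1(b), every member of $\mathcal H(\mathbf M)$ between $\mathrm{content}(\sigma)$ and $L_n$ equals $W_p$. This includes $L_n$ itself. Therefore

$$W_{\mathbf M(\tau)}=L_n\iff\mathrm{content}(\sigma)\subseteq W_{\mathbf M(\tau)}\subseteq L_n.$$

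Given the number $\mathbf M(\tau)$, the oracle $\emptyset'$ decides the right side. Hence $C\le_T B'$, and Lemma 2(b) gives an unambiguous certification. ∎ (Theorem 2)

The first consequence extends Theorem 1 to large classes of oracles.

**Corollary 1.** *If $A'\equiv_T A\oplus C$ for some $\Sigma_2$ set $C$, then $\mathbf{TxtFex}_b[A]=\mathbf{PrudTxtFex}_b[A]$ for every $b$. This applies to every $A\le_T\emptyset'$ and to every $A$ with $A'\equiv_T A\oplus\emptyset'$.*

*Proof.* Apply Theorem 2(a) with $B=A$ and a recursive $g$ that many-one reduces the complement of $C$ to $\mathrm{Inf}$. In the two special cases, take $C=A'$ and $C=\emptyset'$, respectively. ∎

Every 1-generic set and every 2-random set satisfies $A'\equiv_T A\oplus\emptyset'$; see [DH10]. So Theorem 1 holds for a class of oracles that is comeager and has measure one.

When $\emptyset''\le_T B'$, the three parts of Theorem 2 coincide.

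**Corollary 2.** *Suppose $A\le_T B$ and $\emptyset''\le_T B'$. For each $b$,*

$$\mathbf{TxtFex}_b[A]\subseteq\mathbf{PrudTxtFex}_b[B]\iff A'\le_T B\oplus\emptyset''.$$

*In particular, for $A\ge_T\emptyset'$, prudence restricts $\mathbf{TxtFex}_b[A]$ exactly when $A'\not\le_T A\oplus\emptyset''$.*

*Proof.* The forward implication follows from Theorem 2(c). For the converse, apply Theorem 2(a) with $g$ the identity. ∎

**Corollary 3.** *For every $A$ and $b$, $\mathbf{TxtFex}_b[A]\subseteq\mathbf{PrudTxtFex}_b[A']$. If $\emptyset''\le_T A\le_T B$, then even $\mathbf{TxtEx}[A]\subseteq\mathbf{PrudTxtBc}[B]$ requires $A'\le_T B$.*

*Proof.* The first statement is Corollary 2 with $B=A'$. The second follows from Theorem 2(c), since $B\oplus\emptyset''\equiv_T B$. ∎

Thus the prudence theorems of [Ful90], [KR88] and [JS95] all fail for every oracle that computes $\emptyset''$.

## 4 Separating the Three Conditions

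We show that the three parts of Theorem 2 describe different classes of oracles, already for $B=A$. The first construction uses the narrow subtrees of Sasso [Sas74].

**Theorem 3.** *There is a set $A$ with $A'\le_T\emptyset''$ such that prudence restricts $\mathbf{TxtFex}_b[A]$ for every $b\in N^+\cup\{*\}$, although $\mathbf{TxtFex}_*[A]\subseteq\mathbf{PrudTxtBc}[A]$.*

*Proof.* By Theorem 2, it suffices to obtain $A'\le_T\emptyset''$ while defeating every finite $A$-certification of $A$. Every uniformly $X$-r.e. sequence has the form

$$\Gamma_e^X(n)=\{x:\Psi_e^X(\langle n,x\rangle)\downarrow\}.$$

For a string $\gamma$, define $\Gamma_e^\gamma(n)$ in the same way, restricted to $x<|\gamma|$.

A *tree* is a total recursive map $Q$ on binary strings such that $Q(w0)$ and $Q(w1)$ are incomparable extensions of $Q(w)$. Write $[Q]$ for its set of paths. Starting with the identity, we use $\emptyset''$ to choose a descending sequence of trees. At each step, $Q$ denotes the current tree.

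*Step $2e$.* If $\Psi_e^{Q(w)}(e)\downarrow$ for some $w$, pass to the part of $Q$ above $Q(w0)$. Otherwise, pass to the part above $Q(0)$. This decides whether $e\in X'$ for all remaining paths $X$.

*Step $2e+1$.* Define $Q^-(x_0\cdots x_{m-1})=Q(x_00\cdots x_{m-1}0)$. Compute $n$ such that $n\notin X'$ exactly when $X\in[Q^-]$. Ask $\emptyset''$ whether there is a node $\gamma$ of $Q^-$ such that $\Gamma_e^\delta(n)=\Gamma_e^\gamma(n)$ for every node $\delta\supseteq\gamma$ of $Q^-$.

If there is none, every node of $Q^-$ has an extension on $Q^-$ that adds an element to this set. Searching for such an extension after each branching gives a recursive subtree on whose paths $\Gamma_e^X(n)$ is infinite. Pass to that subtree.

Otherwise, find such a node $\gamma=Q(w)$, and ask $\emptyset''$ whether $\Gamma_e^\gamma(n)$ has a valid member.

- If not, pass to the part of $Q^-$ above $\gamma$. For every remaining path $X$, we have $n\notin X'$, but $\Gamma_e^X(n)$ has no valid member.
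- If so, pass to the part of $Q$ above $Q(w01)$. Every remaining path $X$ lies outside $[Q^-]$, so $n\in X'$, but $\Gamma_e^X(n)$ has a valid member.

The trees have exactly one common path $A$. The even steps give $A'\le_T\emptyset''$. The odd steps show that no $\Gamma_e^A$ is a finite certification of $A$. ∎ (Theorem 3)

The second separation requires some terminology. From now on, a *string* is a nonempty finite sequence of natural numbers, and $\mathrm{last}(\rho)$ is the last term of $\rho$. Let $\rho$ be an initial segment of a string or function $\gamma$.

- We say that $\gamma$ *follows* $\rho$, and write $\rho\preceq\gamma$, if every term of $\gamma$ after $\rho$ is greater than $\mathrm{last}(\rho)$.
- We say that $\gamma$ *undercuts* $\rho$ if some term of $\gamma$ after $\rho$ is smaller than $\mathrm{last}(\rho)$.

The relation $\preceq$ is a form of the true-stage relation used in priority arguments [Soa87]. It is reflexive and transitive. Following and undercutting are incompatible, but a repetition of $\mathrm{last}(\rho)$ can make both fail.

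Say that $\rho$ *excludes* $n$ if no string $\gamma\succeq\rho$ has $\Psi_n^\gamma(n)\downarrow$. This is a $\Pi_1$ property. It is equivalent to $n\notin X'$ for all functions $X\succeq\rho$.

**Lemma 3.** *Let $f:N\to N$, and let $Z$ be a $\emptyset'$-r.e. set of strings. Suppose that:*

(i) *$\lim_x f(x)=\infty$;*

(ii) *every $n\notin f'$ is excluded by some $\rho\preceq f$;*

(iii) *$Z$ contains every string that $f$ undercuts and no string that $f$ follows.*

*Then $f$ has a finite $f$-certification.*

*Proof.* Let $\rho$ be an initial string of $f$. A *record* for $\rho$ is a longer initial string $\gamma$ of $f$ such that $\rho\preceq\gamma$ and $\mathrm{last}(\gamma)$ is the minimum of the terms of $\gamma$ after $\rho$. The oracle $f$ can enumerate the records. By (i) there are only finitely many, since their last terms are at most $f(|\rho|)$. We have

$$\rho\preceq f\iff\text{some record for }\rho\text{ lies outside }Z.\tag{4}$$

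Indeed, if $\rho\preceq f$, cut $f$ at the last occurrence of its least term after $\rho$. This gives a record that $f$ follows, so it lies outside $Z$. Conversely, if a record $\gamma$ lies outside $Z$, then all terms of $f$ after $\rho$ are at least $\mathrm{last}(\gamma)>\mathrm{last}(\rho)$.

To enumerate $G_n$, at each stage $s>0$ with $n\notin f'_s$ select the shortest $\rho\preceq f[s]$, if there is one, for which no $\gamma\succeq\rho$ with code at most $s$ has $\Psi_n^\gamma(n)\downarrow$. For each $\rho$ ever selected and each record $\gamma$ for $\rho$, put into $G_n$ the certificate of the $\Pi_2$ sentence

$$\text{“}\rho\text{ excludes }n\text{ and }\gamma\notin Z\text{.”}$$

If $n\in f'$, only finitely many selections occur, and by (4) none of these certificates is valid. If $n\notin f'$, then almost every stage selects the shortest $\rho\preceq f$ that excludes $n$. So $G_n$ is again finite, and by (4) it has a valid member. ∎

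**Theorem 4.** *There is an oracle $A$ such that prudence restricts $\mathbf{TxtFex}_b[A]$ for every $b\in N^+$, but does not restrict $\mathbf{TxtFex}_*[A]$.*

*Proof.* We give a finite injury construction recursive in $\emptyset'$. It approximates a function $f$, enumerates a set $Z$ as in Lemma 3, and defines a partial $\emptyset'$-recursive function $\psi$. The oracle $A$ is $f$, or equivalently its graph.

**The classes.** Since $\psi$ will be partial $\emptyset'$-recursive, there will be a recursive relation $E$ with

$$\psi(z)=v\iff\exists u\,\forall t\ E(z,v,u,t).$$

Let $y_z$ be the least $y$ such that $\exists u,v\le y\ \forall t\ E(z,v,u,t)$, or $\infty$ if there is none. The relation $y<y_z$ is r.e. If $\psi(z)$ is defined, then $\psi(z)\le y_z<\infty$. The construction itself will not refer to $y_z$.

The sets

$$L_{n,z}=\{\langle n,z,x\rangle:x\in N\},\qquad L_{n,z,l}=\{\langle n,z,x\rangle:x\le y_z+l\}$$

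are uniformly r.e. For finite $b$, let $\mathcal L_b$ consist of the following languages, for all $n$ and $z$:

- all nonempty finite subsets of $L_{n,z}$, if $n\in f'$;
- $L_{n,z}$ and the sets $L_{n,z,l}$ with $1\le l<b$, if $n\notin f'$.

Then $\mathcal L_b\in\mathbf{TxtFex}_b[f]$. To see this, consider an input of length $s$ with nonempty content $D\subseteq L_{n,z}$. If $n\in f'_s$, output a canonical grammar for $D$. Otherwise, output a fixed grammar for the first $L_{n,z,l}$, $1\le l<b$, whose enumeration after $s$ steps equals $D$. If there is none, output a fixed grammar for $L_{n,z}$. For $n\notin f'$, this uses at most $b$ grammars. A set $L_{n,z,l}$ different from the target passes the test only finitely often, while a finite target passes it at almost every stage. So the conjectures are eventually correct.

For $i=\langle e,b-1\rangle$, a strategy $R_i$ will ensure that $\Psi_e^f$ is not a **TxtFex**$_b$-prudent learner for $\mathcal L_b$.

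**The construction.** At each stage there is a chain $\pi_0\preceq\dots\preceq\pi_m$ of strings of increasing length. We call $\pi_m$ the *top*. The strategies $R_0,\dots,R_{m-1}$ are *running*, and $R_i$ controls $\pi_{i+1}$. Initially $m=0$, $\pi_0=(0)$, and $Z$ is empty. At the end of every stage, we put into $Z$ all strings undercut by the new top. No other strings enter $Z$.

A *fresh $k$-extension* of $\alpha$ is obtained by appending two terms $x,k$ to $\alpha$, where $x$ exceeds $k$ and all terms of all earlier tops. It is not yet in $Z$. The strings that it follows are itself and those $\delta\preceq\alpha$ with $\mathrm{last}(\delta)<k$.

To *start* $R_i$ at stage $z$, when $\pi_i$ is the top, choose $\gamma\succeq\pi_i$ with $\Psi_i^\gamma(i)\downarrow$ if one exists. Otherwise let $\gamma=\pi_i$. Let $\rho$ be a fresh $(\mathrm{last}(\pi_i)+1)$-extension of $\gamma$, and set $\pi_{i+1}=\rho$. Compute $n$ such that, for all functions $X$,

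$$n\notin X'\iff\rho\preceq X.\tag{5}$$

Put $L=L_{n,z}$. The parameters $\rho,n,z,L$ remain fixed during this run of $R_i$.

For this run, say that a string $\pi$ *forces* $(\sigma,P)$ if $\mathrm{content}(\sigma)\subseteq L$, $\mathrm{card}(P)\le b$, and there are no $\delta\succeq\pi$ and $\tau\supseteq\sigma$ such that $\mathrm{content}(\tau)\subseteq L$ and $\Psi_e^\delta(\tau)\downarrow\notin P$. This is a $\Pi_1$ property.

At a later stage $s$ with top $\pi$, the run has the following possible actions.

1. *Choose.* This is available if the run has not yet acted and there are $(\sigma,P)$ and $\tau$, with codes at most $s$, such that $\pi$ forces $(\sigma,P)$, $\Psi_e^\pi(\tau)\downarrow=r$, and $\mathrm{content}(\sigma)\subseteq W_r\subseteq L$. Fix this $r$ and set $\alpha=\pi$. Store $(\pi,\sigma,P)$ as the *fallback*. Set the counter $k=\mathrm{last}(\alpha)$, and replace $\pi_{i+1}$ by a fresh $k$-extension of $\alpha$.

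2. *Return.* This is available if the run has chosen but not returned, and $\langle n,z,x\rangle\notin W_r$ for some $x\le s$. Let $(\beta,\sigma,P)$ be the fallback, and set $\pi_{i+1}=\beta$. Define $\psi(z)$ to be at least $x$ and at least the third coordinate of every element of $\mathrm{content}(\sigma)$.

3. *Descend.* This is available if the run has chosen but not returned, $k>\mathrm{last}(\rho)$, and $\pi$ forces a pair $(\sigma,P)$ with code at most $s$ such that $\mathrm{content}(\sigma)\subseteq W_r$. Replace the fallback by $(\pi,\sigma,P)$. Decrease $k$ by one, and replace $\pi_{i+1}$ by a fresh $k$-extension of $\alpha$.

At each stage, the least running $R_i$ with an available action performs the first such action. All later strategies stop running, and the strings after $\pi_{i+1}$ are removed from the chain. If no action is available, we start $R_m$. Every test in the construction is decidable in $\emptyset'$.

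During a run, $\alpha\succeq\rho$ and $k\ge\mathrm{last}(\rho)>\mathrm{last}(\pi_i)$. So every value of $\pi_{i+1}$ extends $\rho$ and follows $\pi_i$. It also follows $\rho$, unless it is the fresh $\mathrm{last}(\rho)$-extension of $\alpha$. Every fallback string extends $\alpha$ and follows $\rho$.

**Verification.** Call a string *clean* if it follows no current member of $Z$.

**Claim 4.** *At the end of each stage, the top is clean. So is the fallback string of each running strategy that has chosen but not returned.*

*Proof.* We use induction on stages. First we check that the new top is clean before the enumeration into $Z$.

When $R_i$ starts, any $\delta\preceq\gamma$ with $\mathrm{last}(\delta)\le\mathrm{last}(\pi_i)$ is no longer than $\pi_i$, so $\delta\preceq\pi_i$. Thus, apart from itself, the new top follows only strings that the old top followed. The same holds after *Choose*, where the old top is $\alpha$. It also holds after *Descend*, where the old top follows a $(k+1)$-extension of $\alpha$ and the new top is a $k$-extension. After *Return*, the new top is clean by the induction hypothesis for fallbacks.

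The enumeration into $Z$ leaves the top clean, because no string both follows and undercuts another.

Now let $\beta$ be the fallback string of a running $R_i$ that has not returned, and let $k$ be its current counter. Before the enumeration, $\beta$ is clean, since it is an earlier fallback or the old top. The new top follows $\pi_{i+1}=\alpha xk$, so all its terms after $\alpha$ are at least $k$.

Either $\beta=\alpha$ and $\mathrm{last}(\alpha)=k$, or $\beta$ extends $\alpha x'(k+1)$ for some $x'\ne x$. In both cases, if $\delta\preceq\beta$ is an initial segment of the new top, then $\delta\preceq\alpha$ and $\mathrm{last}(\delta)\le k$. The new top does not undercut such a $\delta$. So $\beta$ remains clean. ∎ (Claim 4)

A run acts only finitely often, because each descent lowers its counter. By induction on $i$, each $R_i$ has a last run, which is never stopped, and each $\pi_i$ reaches a final value. Let $f$ be the union of the final values. The final $\pi_i$ is followed by $f$ and by all sufficiently late tops.

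We check the hypotheses of Lemma 3. Condition (i) holds because $\mathrm{last}(\pi_i)\ge i$. If $i\notin f'$, then no convergent computation was found when $R_i$ last started, since $f$ extends the string $\gamma$ chosen then. So the final $\pi_i$ excludes $i$, which gives (ii).

If $f$ undercuts $\delta$, then some final $\pi_i$ does so. That string was once the top, so $\delta\in Z$. If $\delta\preceq f$, then some final $\pi_i$ follows $\delta$, and hence so do all late tops. By Claim 4, $\delta\notin Z$. This gives (iii).

By Lemma 3 and Theorem 2(b), prudence does not restrict $\mathbf{TxtFex}_*[f]$. The next claim completes the proof.

**Claim 5.** *For every finite $b$, $\mathcal L_b\notin\mathbf{PrudTxtFex}_b[f]$.*

*Proof.* Suppose that $\mathbf M=\Psi_e^f$ is a **TxtFex**$_b$-prudent learner for $\mathcal L_b$. Consider the last run of $R_i$, where $i=\langle e,b-1\rangle$. We first show:

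$$\text{If }\rho\preceq f\text{, then some fixed pair is forced by all sufficiently late tops.}\tag{6}$$

If $\rho\preceq f$, then $L\in\mathcal L_b$ by (5). So some $(\sigma,P)$ with $\mathrm{card}(P)\le b$ stabilizes $\mathbf M$ on $L$. Choose $q$ such that $q\in X'$ exactly when $\Psi_e^X(\tau)\downarrow\notin P$ for some $\tau\supseteq\sigma$ with content in $L$. Then $q\notin f'$, so the final $\pi_q$ excludes $q$. Every string following $\pi_q$ extends to a function following $\pi_q$. Hence every such string forces $(\sigma,P)$, which proves (6).

If the run never chooses, then $\rho\preceq f$ and $L\in\mathcal L_b$. So $\mathbf M$ outputs a grammar for $L$ on some $\tau$. This computation converges on all late tops. By (6), *Choose* is eventually always available, which is impossible. Thus the run chooses some $r$. Since $f$ extends $\alpha$, the number $r$ is in the range of $\mathbf M$. By prudence, $\mathbf M$ identifies $W_r$.

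Suppose the run never returns. Then $W_r=L$. If its final counter exceeds $\mathrm{last}(\rho)$, then $\rho\preceq f$, and by (6) it would descend again. So the final counter equals $\mathrm{last}(\rho)$, and $f$ does not follow $\rho$. By (5), $n\in f'$. Now $\mathbf M$ identifies $L$ and all its nonempty finite subsets, contrary to Lemma 1(c).

The run therefore returns to a fallback $(\beta,\sigma,P)$, and $\rho\preceq\beta\preceq f$. Hence $n\notin f'$, and $(\sigma,P)$ stabilizes $\mathbf M$ on $L$. The learner identifies each of

$$L,\quad W_r,\quad L_{n,z,1},\ \dots,\ L_{n,z,b-1}.$$

All of these lie between $\mathrm{content}(\sigma)$ and $L$. They are distinct: the sets $L_{n,z,l}$ have different finite sizes, $L$ is infinite, and all except $W_r$ contain the element $\langle n,z,x\rangle$ that caused the return. By Lemma 1(b), $P$ contains at least $b+1$ grammars, a contradiction. ∎ (Claim 5)

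∎ (Theorem 4)

## 5 Conclusion

The theorem of Jain and Sharma holds for the oracle $A$ exactly when $A'\equiv_T A\oplus g^{-1}(\mathrm{Inf})$ for some $A$-recursive $g$. This includes all limiting recursive oracles and almost all other oracles. One further jump always suffices to make a vacillatory learner prudent, and above $\emptyset''$ nothing less does.

For $b=1$ and $b=*$, Theorem 2 gives an exact condition for every oracle. For an individual finite $b\ge2$, Corollaries 1 and 2 decide the question for every oracle Turing comparable with $\emptyset'$. For such a $b$ and an arbitrary oracle, we have shown that an unambiguous certification is sufficient, and that a finite one is necessary but not sufficient. We leave open whether an unambiguous certification is also necessary in this case.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

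[Cas88] J. Case. The power of vacillation. In *Proceedings of the Workshop on Computational Learning Theory*. Morgan Kaufmann, 1988.

[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. *Lecture Notes in Computer Science*, 140:107–115, 1982.

[DH10] R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JS93] S. Jain and A. Sharma. On the non-existence of maximal inference degrees for language identification. *Information Processing Letters*, 47:81–88, 1993.

[JS95] S. Jain and A. Sharma. Prudence in vacillatory language identification. *Mathematical Systems Theory*, 28:267–279, 1995.

[KR88] S. Kurtz and J. Royer. Prudence in language learning. In *Proceedings of the Workshop on Computational Learning Theory*. Morgan Kaufmann, 1988.

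[KS96] M. Kummer and F. Stephan. On the structure of degrees of inferability. *Journal of Computer and System Sciences*, 52:214–238, 1996.

[OSW82] D. Osherson, M. Stob, and S. Weinstein. Learning strategies. *Information and Control*, 53:32–51, 1982.

[OW82] D. Osherson and S. Weinstein. Criteria of language learning. *Information and Control*, 52:123–138, 1982.

[Sas74] L. Sasso. A minimal degree not realizing least possible jump. *Journal of Symbolic Logic*, 39:571–574, 1974.

[Soa87] R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[ST99] F. Stephan and S. Terwijn. The complexity of universal text-learners. *Information and Computation*, 154:149–166, 1999.
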